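\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}

\title{When Does Episodic Memory Generalize Stably?\\
The Exact Role of the Asymmetric Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalizable episodic memory (GEM) fits a parametric critic to the best multi-step return along each stored trajectory, with a loss that gives underestimates a weight $\alpha\le1$. Its convergence theory covers only lookup tables, in which nothing generalizes. We ask whether the update is stable when it does generalize, and find that $\alpha$ decides the answer. A single linear critic, bootstrapping at the stored actions, converges on every fixed memory and for all features if and only if
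\[
\alpha\le\frac{2(1-\gamma^2)}{1-\sqrt{1-\gamma^2}} .
\]
The asymmetry selects the norm in which planning contracts: the backup is a $\gamma$-contraction in $\ell_p$ exactly when $\alpha=1-\gamma^p$. The limit attains the approximation factor $1/\sqrt{1-\gamma^2}$ of one-step TD exactly when $1-\gamma\le\alpha\le1-\gamma^2$. Finally, two devices that GEM uses against overestimation, a short rollout cap and twin back-propagation, destroy these guarantees. At $\gamma=0.99$, each admits divergence for every $\alpha$.
\end{abstract}

\section{Introduction}
Episodic reinforcement learning speeds up credit assignment by reusing good returns from stored experience \citep{MFEC}. Generalizable episodic memory \citep[GEM;][]{GEM} carries this idea to continuous domains. It keeps values in a parametric model and trains the model on the largest of all multi-step returns along a stored trajectory. This maximization is called implicit planning.

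Generalization is the purpose of GEM, but its convergence proof is tabular and rests on the maximum norm. A least-squares fit need not respect that norm. One-step temporal-difference (TD) learning survives the fit because, on trajectory data, its backup also contracts in the Euclidean norm \citep{TVR97}. Implicit planning lacks this property at the usual discounts. One high estimate can become the bootstrap value of every earlier step, and a model that generalizes can return all of those updates to the same estimate. This leads to our question: \emph{is a generalizable memory stable, even when its contents are held fixed?}

The answer depends on a component that plays no part in the existing theory. \citet{GEM} multiply the squared error of underestimates by a constant $\alpha$, in order to make the critic conservative. We observe that the loss applies this weight at exactly the steps that planning skips. Planning alone can diverge, and so can the asymmetric loss alone. Together they define a monotone operator, for a range of $\alpha$ that can be computed exactly.

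We make three contributions.
1.~We compute the worst-case Lipschitz constant of the combined backup in every $\ell_p$ norm. This gives a least-squares form of GEM that converges for every closed convex function class.
2.~We find the exact ranges of $\alpha$ for convergence, for the best approximation factor, and for the absence of average overestimation (Table~\ref{tab}).
3.~We show that short rollout caps and twin networks admit divergence for every $\alpha$, and we give a way to limit rollouts safely.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Property, required on every memory & Holds if and only if & At $\gamma=0.99$\\
\midrule
Convergence for all linear features & $\alpha\le 2(1-\gamma^2)/(1-\sqrt{1-\gamma^2})$ & $\alpha\le0.0463\ldots$\\
Euclidean $\gamma$-contraction & $\alpha=1-\gamma^2$ & $\alpha=0.0199$\\
Approximation factor $1/\sqrt{1-\gamma^2}$ & $1-\gamma\le\alpha\le1-\gamma^2$ & $0.01\le\alpha\le0.0199$\\
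No average overestimation (with a bias feature) & $\alpha\le1-\gamma$ & $\alpha\le0.01$\\
\bottomrule
\end{tabular}
\caption{The role of the asymmetry $\alpha\in(0,1]$ for one critic with uncapped rollouts.}
\label{tab}
\end{table}

\section{Preliminaries}
Fix a discount $\gamma\in(0,1)$ and write $\beta=\sqrt{1-\gamma^2}$. A \emph{memory} is a finite list of episodes $(s_t,a_t,r_t)_{t=1}^T$ of a Markov decision process (MDP), each run to termination. The lengths may differ. We assume nothing about the dynamics or about the policies that collected the episodes.

Vectors in $\RR^n$ are indexed by the $n$ stored steps. Recursions are written for one episode, while norms and inner products run over the whole memory. The norm $\norm{\cdot}$ is Euclidean, $\Pi_K$ is the Euclidean projection onto $K$, and $x_+=\max(x,0)$. The vector of recorded returns is $G_t=\sum_{i=t}^T\gamma^{i-t}r_i$.

\subsection{Implicit Planning and the Asymmetric Loss}
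Given estimates $q_t=Q(s_t,a_t)$, the targets of \citet[Eq.~4]{GEM} are
\begin{equation}\label{plan}
R_T(q)=r_T,\qquad R_t(q)=r_t+\gamma\max\bigl(R_{t+1}(q),q_{t+1}\bigr).
\end{equation}
Equivalently, with rewards and estimates set to zero after termination,
\begin{equation}\label{unroll}
R_t(q)=\max_{h\ge1}V_{t,h}(q),\qquad V_{t,h}(q)=\sum_{i=0}^{h-1}\gamma^ir_{t+i}+\gamma^hq_{t+h}.
\end{equation}
The loss at step $t$ is $(q_t-R_t)_+^2+\alpha(R_t-q_t)_+^2$. Throughout, $0<\alpha\le1$. With the target held fixed, minus one half of the gradient in $q$ is
\begin{equation}\label{field}
F(q)=\psi\bigl(R(q)-q\bigr),\qquad \psi(x)=\alpha x_+-(-x)_+ ,
\end{equation}
where $\psi$ acts on each coordinate. Note that $R(G)=G$ and $F(G)=0$.

\subsection{Linear GEM}
Let $Q_\theta(s,a)=\phi(s,a)^\top\theta$. The matrix $\Phi$ with rows $\phi_t^\top=\phi(s_t,a_t)^\top$ has full column rank, and $U$ is its column space. \emph{Linear GEM} is the critic loop of GEM, run with one critic on a fixed memory. It draws minibatches $B_k$ of fixed size, uniformly and independently, and sets
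\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k+\frac{\eta_k}{|B_k|}\sum_{t\in B_k}\phi_t\,\psi\bigl(R_t(\Phi\bar\theta_k)-\phi_t^\top\theta_k\bigr).
\end{equation}
The target parameter starts at $\bar\theta_0=\theta_0$. It becomes $\bar\theta_{k+1}=(1-\tau)\bar\theta_k+\tau\theta_{k+1}$ when $u$ divides $k+1$, and is otherwise unchanged. The period $u\ge1$ and the rate $\tau\in(0,1]$ are arbitrary. The step sizes are deterministic and satisfy $0\le\eta_k\le\frac12$, $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

Any episode lengths, rewards and features can be realized by giving each step its own state. All our counterexamples are therefore deterministic MDPs with one action, so none of them involves off-policy data.

\section{Episodic Memory as a Gated Operator}
\subsection{Overview}
Take $\gamma=0.99$, $\alpha=1$, and one episode with zero rewards and the scalar features $(\frac12,\frac12,\frac12,\frac12,\frac12,1)$. The true values are represented by $\theta=0$. For $\theta>0$, each of the first five steps bootstraps from the last. The summed update is
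\[
\theta\Bigl[\sum_{j=1}^5\tfrac12\bigl(\gamma^j-\tfrac12\bigr)-1\Bigr]\approx0.176\,\theta ,
\]
so $\theta$ grows. The five steps that push $\theta$ up have $R_t>q_t$. This is the condition under which \eqref{plan} ignores $q_t$. It is also the condition under which the loss uses the weight $\alpha$.

\subsection{The Common Gate}
The coincidence persists when we compare two estimates whose best rollouts differ.

\begin{lemma}\label{gate}
For $q,q'\in\RR^n$, put $v=q-q'$, $z=R(q)-R(q')$ and $f=F(q)-F(q')$. There are gates $\lambda_t\in[0,1]$ such that
\begin{equation}\label{gateeq}
z_T=0,\qquad z_{t-1}=\gamma\bigl((1-\lambda_t)v_t+\lambda_tz_t\bigr),\qquad f_t=(1-\lambda_t+\alpha\lambda_t)(z_t-v_t).
\end{equation}
For $t=1$ the middle equation defines an auxiliary number $z_0$.
\end{lemma}
\begin{proof}
Let $x=R_t(q)-q_t$ and $x'=R_t(q')-q'_t$. Choose $\lambda_t\in[0,1]$ with $x_+-x'_+=\lambda_t(x-x')$. Now use $\max(R_t(q),q_t)=q_t+x_+$ and $\psi(x)=x-(1-\alpha)x_+$.
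\end{proof}

\subsection{The Asymmetry Selects the Norm}
Define the backup $\cT q=q+F(q)$. It moves an estimate all the way down to a lower target, and a fraction $\alpha$ of the way up to a higher one. For $\alpha=1$ it equals $R$.

\begin{theorem}\label{lip}
Let $1\le p\le\infty$, let $p'$ be the conjugate exponent, and let $\Gamma_p=\norm{(\gamma,\gamma^2,\dots)}_p$. The least constant $\rho_p$ such that $\norm{\cT q-\cT q'}_p\le\rho_p\norm{q-q'}_p$ for all memories and all $q,q'$ is
\[
\rho_p=\norm{(1-\alpha,\ \alpha\Gamma_p)}_{p'} .
\]
Moreover $\rho_p\ge\gamma$, with equality if and only if $\alpha=1-\gamma^p$, where $\gamma^\infty=0$.
\end{theorem}

This proof and all later ones are in Appendix~\ref{proofs}. The contraction behind the tabular theory is the case $p=\infty$, $\alpha=1$. In the Euclidean norm, that backup expands distances by up to $\gamma/\beta$, which is about $7$ at $\gamma=0.99$. Choosing $\alpha=1-\gamma^2$ brings the constant down to $\gamma$, however long the episodes are.

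\subsection{A Least-Squares Variant}
Theorem~\ref{lip} suggests putting the asymmetry into the target and fitting by ordinary least squares, as in Algorithm~\ref{alg}. Targets of this form, with a one-step residual, are used by \citet{VEM}. A terminal reward still reaches every earlier target in one sweep, although an upward correction is scaled by $\alpha$.

\begin{algorithm}[h]
\caption{Least-Squares GEM, with $\alpha=1-\gamma^2$}\label{alg}
\begin{algorithmic}
\FOR{$k=0,1,\dots$}
\STATE Set $b_t=Q_k(s_t,a_t)$ for evaluation, or $b_t=\max_aQ_k(s_t,a)$ for control
\STATE Compute $y=\cT b$ by one backward pass through each episode
\STATE Choose $Q_{k+1}$ in the function class to minimize $\sum_t(Q(s_t,a_t)-y_t)^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{fitted}
(a) Suppose the values of the function class on the memory form a nonempty closed convex set. For evaluation, these values converge under Algorithm~\ref{alg} at rate $\gamma^k$ to a unique limit.

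(b) For control with linear features, suppose $\norm{b(\theta)-b(\theta')}\le\kappa\norm{\Phi(\theta-\theta')}$ for all $\theta,\theta'$, with $\gamma\kappa<1$. Then Algorithm~\ref{alg} converges at rate $(\gamma\kappa)^k$. If the MDP is deterministic and $Q^*$ is linear in the features, the limit is $Q^*$.
\end{corollary}

The hypothesis in (b) is restrictive. It is a finite-memory analogue of the condition used for one-step Q-learning by \citet{Melo}. Planning over rollouts of every length adds no further factor to it.

\section{Theoretical Analysis}
We now return to the update \eqref{sgd}. We first determine when it converges, and then study the accuracy and the bias of its limit.

\subsection{Convergence Property}
Define
\[
\alpha^*=\frac{2\beta^2}{1-\beta}=\frac{2(1-\gamma^2)}{1-\sqrt{1-\gamma^2}} .
\]

\begin{theorem}\label{main}
(a) Let $\alpha\le\alpha^*$. For every memory there is $\mu>0$ such that
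\begin{equation}\label{mono}
\ip{q-q'}{F(q)-F(q')}\le-\mu\norm{q-q'}^2\qquad\text{for all }q,q'.
\end{equation}
If $\alpha<\alpha^*$, then $\mu$ can be chosen to depend only on $\gamma$ and $\alpha$. For all features there is a unique $q_U\in U$ with $F(q_U)\perp U$. Linear GEM satisfies $\Phi\theta_k\to q_U$ almost surely, from every initialization.

(b) Let $\alpha>\alpha^*$. There is a memory with one episode, zero rewards and one positive feature on which $\theta_k\to\infty$ almost surely from every $\theta_0>0$.
\end{theorem}

With the symmetric loss, convergence is therefore guaranteed exactly when $\gamma\le\sqrt3/2$. As $\gamma\to1$, the largest safe weight is asymptotic to $4(1-\gamma)$. The boundary does not depend on the batch size, on $u$ or on $\tau$.

\subsection{Approximation Property}
For $\alpha\le\alpha^*$, let $C(\gamma,\alpha)\in[1,\infty]$ be the least constant such that, for every memory and every $U$,
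\[
\norm{q_U-G}\le C(\gamma,\alpha)\min_{q\in U}\norm{q-G}.
\]
If the dynamics and the collecting policy $\pi$ are deterministic, then $G_t=Q^\pi(s_t,a_t)$ and this is the usual approximation factor. In general it compares errors in predicting the recorded returns.

\begin{theorem}\label{approx}
We have $C(\gamma,\alpha)\ge1/\sqrt{1-\gamma^2}$, with equality if and only if $1-\gamma\le\alpha\le1-\gamma^2$. In that range,
\begin{equation}\label{onepoint}
\norm{\cT q-G}\le\gamma\norm{q-G}\qquad\text{for all }q.
\end{equation}
\end{theorem}

This is the classical factor for one-step projected backups \citep{TVR99}. Inequality~\eqref{onepoint} also applies to neural critics, through the argument that \citet{BB} gave for TD.

\begin{corollary}\label{relu}
Let $1-\gamma\le\alpha\le1-\gamma^2$. Suppose the values $q(\theta)$ and their Jacobian $J(\theta)$ satisfy $J(\theta)\theta=Lq(\theta)$ with $L>0$, as they do for a bias-free ReLU network with $L$ layers. Every absolutely continuous solution of $\dot\theta=J(\theta)^\top F(q(\theta))$ on $[0,\sigma]$ obeys
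\[
\norm{\theta(\sigma)}^2+L(1-\gamma^2)\int_0^\sigma\norm{q(\theta(x))-G}^2\,dx\le\norm{\theta(0)}^2+L\sigma\norm{G}^2 .
\]
\end{corollary}

This bounds the time-averaged error at any width and depth. It does not assert convergence.

\subsection{Non-Overestimation Property}
\citet{GEM} measure overestimation empirically as the average estimate minus the average return. Their theorem on overestimation concerns one backup from unbiased estimates. The next result concerns the limit of learning, and it holds in stochastic environments as well.

\begin{theorem}\label{bias}
Let $\alpha\le\alpha^*$. The inequality $\sum_t(q_{U,t}-G_t)\le0$ holds for every memory and every $U$ containing the constant vectors if and only if $\alpha\le1-\gamma$.
\end{theorem}

Hence $\alpha=1-\gamma$ is the only weight with both the best approximation factor and no average overestimation. These are criteria for evaluation. When the aim is to improve on the stored behavior, values above the recorded returns can be correct, as in Corollary~\ref{fitted}(b).

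\section{Ablation Study}
We examine the other components of GEM by exact counterexamples. There are two questions: (1) Does stability survive a cap on the rollout length? (2) Does it survive twin back-propagation? Both changes separate the gate of the loss from the gate of the planner.

\subsection{Capping the Rollouts}
A cap $d$ restricts the maximum in \eqref{unroll} to $h\le d$. \citet{GEM} use $\gamma=0.99$ and $d=5$ on three of their six MuJoCo tasks. The next theorem includes that setting.

\begin{theorem}\label{cap}
Let $2\le d\le\frac1{20(1-\gamma)}$. For every $\alpha\in(0,1]$ there is a memory with one episode, zero rewards and one feature on which linear GEM with cap $d$ has $\theta_k\to\infty$ almost surely from every $\theta_0>0$. The same holds for $d=1$ if $\gamma\ge0.95$ and $\alpha\le\frac12$.
\end{theorem}

In these examples the estimates tend to $+\infty$ for large $\alpha$ and to $-\infty$ for small $\alpha$. The case $d=1$ shows that the asymmetric loss is itself unstable without planning.

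There is a safe way to limit rollouts. Mark some stored steps as \emph{checkpoints}. At a checkpoint $t$, replace $\max(R_t,q_t)$ by $q_t$ in the recursion, and use the symmetric loss. If every $d$-th step is marked, no rollout is longer than $d$.

\begin{proposition}\label{check}
For any fixed set of checkpoints, the Lipschitz bound $\rho_p$ and Theorem~\ref{main}(a) remain valid. So does the approximation bound $1/\sqrt{1-\gamma^2}$ when $\alpha=1-\gamma^2$.
\end{proposition}

\subsection{Twin Back-Propagation}
In the twin process, each critic chooses a rollout length and the other critic evaluates it. For $i\in\{1,2\}$, the mean dynamics are
\begin{equation}\label{twinflow}
\dot\theta^{i}=\Phi^\top\psi\bigl(R^{i}-\Phi\theta^{i}\bigr),\qquad
R^{i}_t=V_{t,h^i_t}(\Phi\theta^{3-i}),\qquad
h^i_t\in\arg\max_{h\ge1}V_{t,h}(\Phi\theta^{i}).
\end{equation}

\begin{theorem}\label{twin}
Let $\gamma>2/\sqrt5$. For every $\alpha\in(0,1]$ there is a memory with two episodes, zero rewards and two features on which \eqref{twinflow} diverges exponentially from a nonempty open set of initial conditions.
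\end{theorem}

If $\alpha\le\alpha^*$, a single critic on the same memory converges to the true values by Theorem~\ref{main}. In that range the second critic is the cause of the divergence.

\section{Related Work}
\paragraph{Planning along Stored Trajectories.}
Besides GEM, optimality tightening \citep{He}, value-based episodic memory \citep{VEM} and highway reinforcement learning \citep{Highway} all compare returns of different lengths. The last two prove maximum-norm contractions for operators that maximize over expected returns. \citet{LQL} bound the spurious penalties that noise causes in multi-step inequalities. \citet{ENQ} combine an expectile loss with a fixed rollout length and analyze the operator without function approximation. We know of no earlier convergence theorem for the pathwise maximum with general linear features.

\paragraph{State-Dependent Bootstrapping.}
For frozen gates, \eqref{gateeq} is weighted TD($\lambda$) with a variable $\lambda$. Without weights, that method can diverge on-policy, as shown by an example of Yu reported in \citet{Ghiassian}. Our upward-diverging examples use the same imbalance, with gates that the maximum selects for itself.

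The closest positive results prescribe weights for an externally given $\lambda$. \citet{PTD} use $1-\lambda$. \citet{Chelu} derive $1-\gamma\lambda$ from emphatic TD \citep{ETD}. These correspond to $\alpha=0$ and $\alpha=1-\gamma$ in \eqref{gateeq}, and the idea of coupling weights to bootstrapping is theirs. In GEM the gates change with the estimates, so the update is nonlinear. We show that its loss supplies such a coupling, prove global convergence, and determine every $\alpha$ for which this works. We also find that the best Euclidean contraction occurs at the weight $1-\gamma^2\lambda$, which is not the emphatic one.

\paragraph{Euclidean Analysis of TD.}
The projection arguments follow \citet{TVR97,TVR99}. The second of these papers treats a maximum against a fixed stopping payoff, whereas both arguments of the maximum in \eqref{plan} depend on the critic. \citet{SW} compare TD with the best linear predictor of returns on arbitrary sequences. Our telescoping argument uses storage functions in the sense of \citet{Willems}.

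\section{Conclusion}
The asymmetric loss of GEM was introduced to reduce bias, but it also determines whether implicit planning is stable under generalization. We found the exact stability boundary, the weights that give the best approximation factor, and the weights that prevent average overestimation. The positive results all rely on the planner and the loss sharing one gate, which rollout caps and twin networks do not preserve.

The results concern a fixed memory and are worst-case statements. They do not say that deep GEM diverges on its benchmarks. We have not analyzed a changing actor, the clipped minimum of two critics, or exact minimization of the asymmetric loss between target updates.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Auxiliary Lemmas}
The first lemma reduces an inequality over the memory to two scalar inequalities.

\begin{lemma}\label{store}
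Let $H(v,f)$ be convex in $f$. Let $S_0,S_1,\dots$ be nonnegative convex functions on $\RR$ that vanish at $0$. Suppose that for every stored step $t$ and all real $v,z$,
\begin{align}
H(v,z-v)+S_{t-1}(\gamma v)&\le S_t(z),\label{c0}\\
H(v,\alpha(z-v))+S_{t-1}(\gamma z)&\le S_t(z).\label{c1}
\end{align}
Then $\sum_tH(v_t,f_t)\le0$, in the notation of Lemma~\ref{gate}. If $q'=G$, then \eqref{c1} is needed only for $z\ge v_+$.
\end{lemma}
\begin{proof}
Evaluate \eqref{c0} and \eqref{c1} at $(v_t,z_t)$, and average them with weights $1-\lambda_t$ and $\lambda_t$. Convexity and \eqref{gateeq} give $H(v_t,f_t)\le S_t(z_t)-S_{t-1}(z_{t-1})$. The sum over an episode is at most $S_T(0)-S_0(z_0)\le0$.

If $q'=G$, then $x'=0$ in the proof of Lemma~\ref{gate}, so we may take $\lambda_t=\mathbf 1\{z_t>v_t\}$. This gives
\begin{equation}\label{shift}
z_T=0,\qquad z_{t-1}=\gamma\max(v_t,z_t),\qquad F_t(q)=\psi(z_t-v_t).
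\end{equation}
Thus every $z_t$ is nonnegative, and \eqref{c1} is used only when $z_t\ge(v_t)_+$.
\end{proof}

Let $F^0$ denote $F$ with all rewards set to zero. Equation~\eqref{shift} says that $F(G+e)=F^0(e)$. Every vector is the return vector of some rewards, namely $r_t=G_t-\gamma G_{t+1}$ with $G_{T+1}=0$. Hence
\begin{equation}\label{realize}
\text{for every $e\in\RR^n$ there are rewards with $G=-e$ and $F(0)=F^0(e)$.}
\end{equation}
We will use the following vector on an episode of length $T=N+1$. For $x\le1$ and $1\le j\le N$,
\begin{equation}\label{spike}
e_T=1,\quad e_{T-j}=x\gamma^j
\qquad\Longrightarrow\qquad
F^0_T(e)=-1,\quad F^0_{T-j}(e)=\alpha(1-x)\gamma^j .
\end{equation}
This holds because the target at step $T-j$ is $\gamma^j$.

To handle the target parameter, let $\chi_k=1-\tau$ if $u$ divides $k+1$, and $\chi_k=1$ otherwise. Put $\nu=(1-\tau/2)^{1/u}<1$ and $\omega_k=\nu^{\,k\bmod u}$. Checking the two cases gives
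\begin{equation}\label{lag}
\bar\theta_{k+1}-\theta_{k+1}=\chi_k(\bar\theta_k-\theta_{k+1}),\qquad \omega_{k+1}\chi_k\le\nu\omega_k,\qquad \tfrac12\le\omega_k\le1 .
\end{equation}

\begin{lemma}\label{div}
Consider linear GEM, with or without a cap, for zero rewards and one feature. Suppose that all $\phi_t$ have the same sign, that $|\phi_t|\le1$, and that
\[
\Delta:=\sum_t\phi_t\,\psi\bigl(R_t(\phi)-\phi_t\bigr)>0 .
\]
Then $\theta_k\to\infty$ almost surely from every $\theta_0>0$.
\end{lemma}
\begin{proof}
The map $R$ is positively homogeneous, and $0\le\phi_tR_t(\phi)\le1$. Suppose $\theta_k,\bar\theta_k>0$ and put $\delta_k=\bar\theta_k/\theta_k-1$. Then $\theta_{k+1}=\theta_k(1+\eta_kg_k)$, where $g_k$ is the minibatch average of
\[
\phi_t\,\psi\bigl((1+\delta_k)R_t(\phi)-\phi_t\bigr)\in[-1,\,1+\delta_k].
\]
Since $\eta_k\le\frac12$, both parameters stay positive. By \eqref{lag},
\[
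\delta_{k+1}=\chi_k\frac{\delta_k-\eta_kg_k}{1+\eta_kg_k},
\qquad\text{so}\qquad
\omega_{k+1}|\delta_{k+1}|\le\nu(1+4\eta_k)\,\omega_k|\delta_k|+2\eta_k .
\]
As $\eta_k\to0$, $|\delta_k|$ is bounded by a deterministic sequence that tends to zero. Hence the $g_k$ are uniformly bounded. The conditional mean of $g_k$ given the past is within $|\delta_k|$ of $\Delta/n$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, we obtain
\[
\log\theta_K\ge\log\theta_0+\sum_{k<K}\eta_kg_k-\sum_{k<K}\eta_k^2g_k^2 .
\]
The last sum is bounded. The martingale part of the middle sum is bounded in $L^2$ and so converges almost surely. Its predictable part tends to $+\infty$.
\end{proof}

\section{Proofs of Theorems}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{lip}]
Write $\rho=\norm{(1-\alpha,\alpha\Gamma_p)}_{p'}$.

\emph{Upper bound.} Let $p<\infty$, so that $\Gamma_p^{-p}=\gamma^{-p}-1$. H\"older's inequality gives
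\begin{equation}\label{holder}
|(1-\alpha)v+\alpha z|^p\le\rho^p\bigl(|v|^p+(\gamma^{-p}-1)|z|^p\bigr).
\end{equation}
Taking $v=z=1$ shows that $\rho\ge\gamma$. Apply Lemma~\ref{store} with $H(v,f)=|v+f|^p-\rho^p|v|^p$ and $S_t(z)=(\rho/\gamma)^p|z|^p$. Condition~\eqref{c0} reads $|z|^p\le(\rho/\gamma)^p|z|^p$, and condition~\eqref{c1} is \eqref{holder}. Since $\cT q-\cT q'=v+f$, the bound follows.

For $p=\infty$, \eqref{gateeq} gives $\norm{z}_\infty\le\gamma\norm{v}_\infty$. Each $v_t+f_t$ is a convex combination of $v_t$ and $z_t$ with weight at least $\alpha$ on $z_t$. This gives the constant $1-\alpha+\alpha\gamma=\rho$.

\emph{Lower bound.} Take one episode of length $T=N+1$ with zero rewards. Near $(0,\dots,0,1)$ the map $\cT$ is linear, with $(\cT q)_T=0$ and $(\cT q)_{T-j}=(1-\alpha)q_{T-j}+\alpha\gamma^jq_T$. Let $\Gamma=\norm{(\gamma,\dots,\gamma^N)}_p$. The perturbation $v_{T-j}=a\gamma^j/\Gamma$, $v_T=b$ has norm $\norm{(a,b)}_p$, and its image has norm $|(1-\alpha)a+\alpha\Gamma b|$. Maximize the ratio over small $(a,b)$ and let $N\to\infty$.

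\emph{Equality.} For $1<p<\infty$, we have $\rho=\gamma$ exactly when \eqref{holder} is an equality at $v=z=1$. This means that $(1-\alpha,\alpha\Gamma_p)$ is proportional to $(1,\Gamma_p^{1-p})$, that is, $\alpha=1-\gamma^p$. The other cases follow from $\rho_1=\max\{1-\alpha,\alpha\gamma/(1-\gamma)\}$ and $\rho_\infty=1-\alpha(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fitted}]
Projection onto a closed convex set $K$ is nonexpansive. By Theorem~\ref{lip}, $\Pi_K\cT$ is a $\gamma$-contraction, and $\Phi\theta\mapsto\Pi_U\cT b(\theta)$ is a $\gamma\kappa$-contraction of $U$. This proves both convergence claims.

In a deterministic MDP, put $q^*_t=Q^*(s_t,a_t)$ and $b^*_t=\max_aQ^*(s_t,a)\ge q^*_t$. Backward induction in \eqref{plan} gives $R(b^*)=q^*$. Hence $\cT b^*=b^*+\psi(q^*-b^*)=q^*$, and the parameter of $Q^*$ is the fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
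\emph{Monotonicity.} Apply Lemma~\ref{store} with $H(v,f)=vf+\mu v^2$ and $S_t(z)=c_tz^2$, where $c_t$ is positive and nondecreasing. After maximizing over $z$, conditions \eqref{c0} and \eqref{c1} become
\begin{equation}\label{mu}
\mu\le1-\gamma^2c_{t-1}-\frac1{4c_t},\qquad
\mu\le\alpha-\frac{\alpha^2}{4(c_t-\gamma^2c_{t-1})}.
\end{equation}
The function $1-\gamma^2c-1/(4c)$ is positive strictly between its roots
\[
c_-=\frac1{2(1+\beta)},\qquad c_+=\frac1{2(1-\beta)},
\]
and $4\beta^2c_+=\alpha^*$. If $\alpha<\alpha^*$, take $c_t$ equal to a constant slightly below $c_+$. Both bounds in \eqref{mu} are then positive and independent of the memory.

If $\alpha=\alpha^*$, take $c_t=c_+-(c_+-c_-)\gamma^{3t}$. For $t\ge1$, the first bound is positive because $c_{t-1}<c_t$ and $c_t\in(c_-,c_+)$. The second is positive because
\[
c_t-\gamma^2c_{t-1}=\beta^2c_++(c_+-c_-)\gamma^{3t-1}(1-\gamma)>\alpha^*/4 .
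\]
Only finitely many $t$ occur, so some $\mu>0$ works. This proves \eqref{mono}.

\emph{Convergence.} The map $\bar g(\theta)=\Phi^\top F(\Phi\theta)/n$ is Lipschitz. By \eqref{mono} and the rank assumption, there is $m>0$ with
\[
\ip{\theta-\theta'}{\bar g(\theta)-\bar g(\theta')}\le-m\norm{\theta-\theta'}^2 .
\]
So $\theta\mapsto\theta+\eta\bar g(\theta)$ is a contraction for small $\eta>0$, and $\bar g$ has a unique zero $\theta^\circ$. Set $q_U=\Phi\theta^\circ$.

Write \eqref{sgd} as $\theta_{k+1}=\theta_k+\eta_kg_k$, and let $\EX_k$ denote expectation given the past. Put
\[
X_k=\norm{\theta_k-\theta^\circ},\qquad W_k=\omega_k\norm{\bar\theta_k-\theta_k},\qquad Z_k=X_k^2+W_k^2 .
\]
Below, $M$ is a deterministic constant that may change from line to line. Since $R$ and $\psi$ are Lipschitz, $\norm{g_k}^2\le M(1+Z_k)$ and $\norm{\EX_kg_k-\bar g(\theta_k)}\le MW_k$. By \eqref{lag}, $W_{k+1}\le\nu W_k+\eta_k\norm{g_k}$. Convexity then gives $W_{k+1}^2\le\nu W_k^2+\eta_k^2\norm{g_k}^2/(1-\nu)$. Expanding $X_{k+1}^2$, we get
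\begin{align*}
\EX_kZ_{k+1}
&\le(1-2m\eta_k)X_k^2+M\eta_kX_kW_k+\nu W_k^2+M\eta_k^2(1+Z_k)\\
&\le(1-m\eta_k)X_k^2+(\nu+M\eta_k)W_k^2+M\eta_k^2(1+Z_k).
\end{align*}
For all large $k$, this is at most $(1-m\eta_k/2)Z_k+M\eta_k^2$. Thus $Z_k+M\sum_{j\ge k}\eta_j^2$ is eventually a nonnegative supermartingale, and $Z_k$ converges almost surely. Summing expectations gives $\sum_k\eta_k\EX Z_k<\infty$. Since $\sum_k\eta_k=\infty$, the limit is zero.

\emph{Divergence.} Let $\xi=(1-\beta)/\gamma$, so that $\xi^2=(1-\beta)/(1+\beta)<1$. Index the steps of a zero-reward episode by $j=-N,\dots,N$, and set
\[
\phi_j=\tfrac12\gamma^{|j|}\quad(j<0),\qquad \phi_j=\xi^j\quad(j\ge0).
\]
Then $R_j(\phi)=\gamma^{|j|}$ for $j<0$, $R_j(\phi)=(1-\beta)\xi^j$ for $0\le j<N$, and $R_N(\phi)=0$. As $N\to\infty$,
\[
\Delta=\frac\alpha4\sum_{j=1}^N\gamma^{2j}-\beta\sum_{j=0}^{N-1}\xi^{2j}-\xi^{2N}
\ \longrightarrow\ \frac{\alpha\gamma^2}{4\beta^2}-\frac{1+\beta}2
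=\frac{1+\beta}2\Bigl(\frac\alpha{\alpha^*}-1\Bigr).
\]
If $\alpha>\alpha^*$, then $\Delta>0$ for large $N$, and Lemma~\ref{div} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
\emph{Upper bound.} Let $1-\gamma\le\alpha\le\beta^2$. Apply Lemma~\ref{store} with $q'=G$, $H(v,f)=(v+f)^2-\gamma^2v^2$ and $S_t(z)=z^2$. Condition~\eqref{c0} is an equality. For $z\ge v_+$,
\[
-\gamma|v|\le(1-\alpha)v+\alpha z\le\gamma^2v+\beta^2z .
\]
The square of each end is at most $\gamma^2v^2+\beta^2z^2$, which proves \eqref{c1} and hence \eqref{onepoint}. Since $q_U=\Pi_U\cT q_U$,
\begin{equation}\label{pyth}
\norm{q_U-G}^2=\norm{\Pi_U(\cT q_U-G)}^2+\norm{\Pi_UG-G}^2\le\gamma^2\norm{q_U-G}^2+\norm{\Pi_UG-G}^2 .
\end{equation}
Therefore $C(\gamma,\alpha)\le1/\beta$.

\emph{Lower bound.} Take $e\ne0$ and $f=F^0(e)$. By \eqref{mono}, $\ip ef<0$. Choose rewards as in \eqref{realize}, and let $U=f^\perp$. Then $q_U=0$, its error is $\norm e$, and the distance from $G$ to $U$ is $|\ip ef|/\norm f$. Hence
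\[
C(\gamma,\alpha)^2\ge\norm e^2\norm f^2/\ip ef^2 .
\]
Use the episode \eqref{spike} together with a one-step episode on which $e=-\sqrt y$, and so $f=\alpha\sqrt y$. Put $A=\gamma^2/\beta^2$ and let $N\to\infty$. For $x\le1$ and $y\ge0$ with $(x,y)$ near $(1,0)$,
\[
C(\gamma,\alpha)^2\ge D(x,y):=\frac{(1+Ax^2+y)\bigl(1+\alpha^2A(1-x)^2+\alpha^2y\bigr)}{\bigl(1-\alpha Ax(1-x)+\alpha y\bigr)^2}.
\]
At $(1,0)$ we have
\[
D=\beta^{-2},\qquad \partial_x\log D=2A(\beta^2-\alpha),\qquad \partial_y\log D=(1-\alpha)^2-\gamma^2 .
\]
So $C(\gamma,\alpha)\ge1/\beta$ always. If $\alpha>\beta^2$, decreasing $x$ makes the inequality strict. If $\alpha<1-\gamma$, increasing $y$ does.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{relu}]
Squaring \eqref{onepoint} gives $2\ip{q-G}{F(q)}\le-\beta^2\norm{q-G}^2-\norm{F(q)}^2$. Also $2\ip G{F(q)}\le\norm G^2+\norm{F(q)}^2$. Almost everywhere along the solution, the derivative of $\norm\theta^2$ is therefore
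\[
2L\ip q{F(q)}\le L\bigl(\norm G^2-\beta^2\norm{q-G}^2\bigr).
\]
Integrating proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bias}]
Let $v=q_U-G$ and $z=R(q_U)-G$. By \eqref{shift},
\[
F_t(q_U)=z_t-z_{t-1}-(1-\gamma)v_t-(1-\gamma-\alpha)(z_t-v_t)_+ .
\]
Since $U$ contains the constants, the left side sums to zero. Thus
\[
(1-\gamma)\sum_tv_t=-\sum_{\text{episodes}}z_0-(1-\gamma-\alpha)\sum_t(z_t-v_t)_+ .
\]
Every $z_0$ is nonnegative, so the right side is at most zero when $\alpha\le1-\gamma$.

Conversely, let $\alpha>1-\gamma$. In \eqref{spike}, take $x=1-1/(\alpha A_N)$ with $A_N=\sum_{j=1}^N\gamma^j$. Then $\sum_tF^0_t(e)=0$. Choose rewards as in \eqref{realize}, and let $U$ consist of the constant vectors. Then $q_U=0$, and
\[
\sum_t(q_{U,t}-G_t)=1+A_N-\frac1\alpha\ \longrightarrow\ \frac1{1-\gamma}-\frac1\alpha>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cap}]
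In all cases $\gamma^d\ge1-d(1-\gamma)\ge0.95$. We use a periodic feature and bound the terms of $\Delta$ at steps with $t+d\le T$.

\emph{Case $\alpha d>\frac12$, so that $d\ge2$.} Let $\phi_t=1$ when $d$ divides $t$, and $\phi_t=\frac12$ otherwise. Every window of $d$ steps contains a $1$, so $R_t(\phi)\ge0.95$. One period contributes at least
\[
(d-1)\cdot\tfrac12\cdot0.45\,\alpha-0.05\ \ge\ 0.1125\,\alpha d-0.05\ \ge\ \tfrac1{160}.
\]

\emph{Case $\alpha d\le\frac12$.} Let $\phi_t=-\frac34$ when $d+1$ divides $t$, and $\phi_t=-1$ otherwise. At a step of the first kind, the next $d$ features equal $-1$. So $R_t(\phi)=-\gamma^d\le-0.95$, and the term is at least $\frac34\cdot0.2=0.15$. At any other step, $R_t(\phi)\le-\frac34\cdot0.95$, and the term is at least $-0.2875\,\alpha$. One period contributes at least $0.15-0.2875\,\alpha d\ge\frac1{160}$.

In both cases every term of $\Delta$ is at least $-1$, so the steps near termination have a bounded effect. Hence $\Delta>0$ for a long enough episode, and Lemma~\ref{div} applies.
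\end{proof}

\begin{proof}[Proof of Proposition~\ref{check}]
Equation~\eqref{gateeq} holds with $\lambda_t=0$ at the checkpoints. The upper bound in Theorem~\ref{lip} and the proof of Theorem~\ref{main}(a) use only that equation and the Lipschitz continuity it implies. We still have $\cT G=G$. For $\alpha=1-\gamma^2$, the Lipschitz bound therefore gives \eqref{onepoint}, and \eqref{pyth} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{twin}]
Since $\gamma^2/\beta^2>4$, we can choose $N$ with $m:=\frac14\sum_{j=1}^N\gamma^{2j}>1$. For $0<\epsilon<\frac12$, take two zero-reward episodes of length $N+1$ with the following features.
\begin{center}
\begin{tabular}{lcc}
\toprule
& $j$ steps before the last, $1\le j\le N$ & last step\\
\midrule
Episode 1 & $(-\gamma^j/2,\ 0)$ & $(\epsilon,\ -1)$\\
Episode 2 & $(0,\ -\gamma^j/2)$ & $(-1,\ \epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
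Write $\theta^1=(x_1,\epsilon w_1)$ and $\theta^2=(\epsilon w_2,x_2)$. Consider the open cone
\[
K=\bigl\{0<w_i<x_i<\tfrac32x_{3-i}\ \text{ for }i=1,2\bigr\}.
\]
We compute the update of critic 1 in $K$. Critic 2 is symmetric.

On episode 1, the only positive estimate of critic 1 is the last one, $\epsilon(x_1-w_1)$. Every earlier step therefore selects the last step, where the estimate of critic 2 is $\epsilon^2w_2-x_2$. The residuals $R^1_t-\phi_t^\top\theta^1$ are $\gamma^j(x_1/2-x_2+\epsilon^2w_2)$ and, at the last step, $-\epsilon(x_1-w_1)$. All are negative and receive weight $1$.

On episode 2, every estimate of critic 1 is negative. All rollouts run to termination, and all targets are zero. The residuals are $\gamma^j\epsilon w_1/2$ and $x_1-\epsilon^2w_1$. All are positive and receive weight $\alpha$.

Multiplying by the features and summing shows that, in $K$, \eqref{twinflow} is the linear system
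\begin{align*}
\dot x_i&=2mx_{3-i}-(m+\alpha)x_i+\epsilon^2\bigl((1+\alpha)w_i-x_i-2mw_{3-i}\bigr),\\
\dot w_i&=(1+\alpha)x_i-(1+\alpha m)w_i-\epsilon^2\alpha w_i .
\end{align*}
At $\epsilon=0$, its matrix has eigenvalues $m-\alpha>0$, $-3m-\alpha$, and $-1-\alpha m$ twice. The positive eigenvalue has the eigenvector
\[
x_1=x_2=1,\qquad w_1=w_2=\frac{1+\alpha}{1-\alpha+m(1+\alpha)}\in(0,1),
\]
which lies in $K$. By continuity, for small $\epsilon>0$ there is a simple eigenvalue $\varrho>0$ with an eigenvector $\zeta\in K$, and the other eigenvalues have negative real part.

A solution of the linear system that starts near $\zeta$ equals $ae^{\varrho\sigma}\zeta+y(\sigma)$ at time $\sigma$, with $a$ near $1$ and $\sup_{\sigma\ge0}\norm{y(\sigma)}$ small. Since $K$ is an open cone, this solution never leaves $K$. It is therefore the solution of \eqref{twinflow}, and it grows exponentially.
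\end{proof}

\end{document}
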